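\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\image}{\operatorname{im}}
\newcommand{\kerne}{\operatorname{ker}}

\begin{document}

\title{A short proof of exact state space reduction\\
for rough differential equations with linear noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we consider differential equations driven by a geometric rough path, with a linear noise coefficient and a drift $Ax+xg(x)$, where $g\leq 0$ is scalar. Redmann and Riedel showed that the solution stays in the image of the time-integrated second moment matrix of an associated linear It\^o equation. Their proof rests on a Gronwall lemma for matrix differential inequalities and on resolvent positive operators. We prove the full theorem without these tools. For a smooth driver, the solution is a weighted mean of the It\^o solution, so it cannot leave a subspace that contains the latter. This property passes to the rough limit. If the It\^o solution tends to zero in mean square, a few lines of linear algebra extend the result to the matrix integrated over an infinite horizon.
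\end{abstract}

\section*{Introduction}

Rough paths theory \cite{FH20, FV10, Lyo98} gives a pathwise meaning to differential equations with irregular drivers. Such a rough differential equation (RDE) can have a very large dimension, for instance when it comes from the spatial discretization of a partial differential equation. Model order reduction then asks for a small, computable subspace in which the solution evolves. Redmann and Riedel \cite{RR23} found such a subspace for
\begin{align*}
 dx(t)=[Ax(t)+x(t)g(x(t))]\,dt+N(x(t))K^{\frac12}\,d\mathbf W(t),\quad x(0)=x_0\in\R^n,
\end{align*}
where $N$ is linear, $g\leq 0$ is scalar and $\mathbf W$ is a geometric rough path. Let $x_B$ solve the linear It\^o equation obtained by dropping $g$ and replacing $\mathbf W$ by a Brownian motion. Their main theorem \cite[Theorem 2.5]{RR23} states that $x(t)$, $t\in[0,T]$, lies in the image of the Gramian
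\begin{align*}
 P_T=\int_0^T\E[x_B(t)x_B(t)^\top]\,dt,
\end{align*}
and that the integral may be taken over $[0,\infty)$ under mean square asymptotic stability. \smallskip

We know of two approaches to results of this kind. The proof in \cite{RR23}, which extends \cite{Red21}, works with the solutions $x^\epsilon$ for smooth approximations $W^\epsilon$ of the driver. It derives a matrix differential inequality for $x^\epsilon (x^\epsilon)^\top$, solves the corresponding equality, and compares the two by a matrix Gronwall lemma. The comparison needs a perturbed equation, the continuity of eigenvalues, an argument at the first time an eigenvalue vanishes, and a characterization of resolvent positive operators. Matrix bounds of the same type are used in \cite[Section 4.1]{RW25} and \cite[Lemma 2.7]{Red26}. The second approach is that of Benner and Damm \cite[Theorem 3.1]{BD11} for bilinear control systems; see also \cite[Lemmas 2.3 and 2.4]{BH18} and, in dual form, \cite[Lemma 3.1]{RR23}. It is shorter and can be adapted to the present setting. One derives a Lyapunov equation for $P_T$ by It\^o's product rule and shows that its terminal term vanishes on $\kerne[P_T]$. One then proves that this kernel is invariant under the transposed noise matrices, and next under $A^\top$. Uniqueness for linear differential equations finishes the argument. \smallskip

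The contribution of this work is a proof that needs neither comparison nor invariance. Both are replaced by the identity
\begin{align*}
 x^\epsilon(t)=\E[\rho(t)\,x_B(t)],
\end{align*}
which holds with an explicit scalar weight $\rho$ whenever $x^\epsilon(t)\neq0$, cf.\ Lemma \ref{lem_mean}. It shows at once that a vector which is almost surely orthogonal to $x_B(t)$ is orthogonal to $x^\epsilon(t)$. Of the steps in the second approach, only one product rule and the uniqueness argument remain, and the statement about $P_T$ involves no matrix equation. The existence of $\lim_{T\to\infty}P_T$ under mean square decay, for which \cite{RR23} quotes stability theory, is proved directly in Lemma \ref{lem_limit}. The theorem of Redmann and Riedel follows as Theorem \ref{thm_main}. In Section \ref{sec_further}, we recover their matrix bound from the Cauchy--Schwarz inequality. \smallskip

For $g\equiv0$, the identity above is classical. In this case, $\rho$ is the Cameron--Martin density \cite{CM44} and the right-hand side is the $S$-transform of $x_B(t)$. The fact that this transform turns a linear It\^o equation into a deterministic one, and its derivation by the product rule, can be found in Lototsky and Rozovskii \cite[Theorem 3.7 and the proof of Theorem 3.4]{LR06}. What we add is the observation that the weight can absorb the nonlinearity and that the identity then yields the reduction theorem. We include its proof.

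\subsection*{Notation and basic definitions}

We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the Euclidean inner product and norm. The horizon $T>0$ is fixed, and $L^2_T$ is the space of square integrable functions from $[0,T]$ to $\R^d$. For symmetric matrices, $M_1\leq M_2$ means that $M_2-M_1$ is positive semidefinite.

We use the same notions of rough path and solution as \cite{RR23}. A \emph{geometric $\alpha$-H\"older rough path} $\mathbf W$ is a limit, in the $\alpha$-H\"older rough path metric, of smooth paths $W^\epsilon\colon[0,T]\to\R^d$ together with their iterated integrals up to order $\lfloor1/\alpha\rfloor$. A path $x$ \emph{solves} an equation driven by $\mathbf W$ if, for every such approximation, the solutions $x^\epsilon$ of the equation driven by $W^\epsilon$ converge to $x$ in the $\alpha$-H\"older metric. We only need that $x^\epsilon(t)\to x(t)$ for every $t$ along one approximation.

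\section{Setting}\label{sec_setting}

Let $A,N_1,\dots,N_d\in\R^{n\times n}$ and set $N(x)=\begin{bmatrix}N_1x&\dots&N_dx\end{bmatrix}$. Let $K=(k_{ij})\in\R^{d\times d}$ be symmetric positive semidefinite, and let $f(x)=xg(x)$ with $g\colon\R^n\to(-\infty,0]$. For a geometric rough path $\mathbf W$, we study
\begin{align}\label{rde}
 dx(t)=[Ax(t)+f(x(t))]\,dt+N(x(t))K^{\frac12}\,d\mathbf W(t),\quad x(0)=x_0.
\end{align}
As in \cite[Theorem 2.5]{RR23}, a solution on $[0,T]$ is taken as given; its existence is discussed in \cite[Section 1]{RR23}. The approximations $W^\epsilon$ only have to be absolutely continuous with $\dot W^\epsilon\in L^2_T$. The left-continuity of $\dot W^\epsilon$ assumed in \cite{RR23} is not needed. Thus, $x$ is the pointwise limit of continuous paths $x^\epsilon$ that satisfy
\begin{align}\label{ode}
 x^\epsilon(t)=x_0+\int_0^t\Big[Ax^\epsilon(v)+f(x^\epsilon(v))+N(x^\epsilon(v))K^{\frac12}\dot W^\epsilon(v)\Big]dv,\quad t\in[0,T],
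\end{align}
with a Lebesgue integrable integrand.

Given a standard Brownian motion $B$ in $\R^d$, let $x_B$ solve the It\^o equation
\begin{align}\label{sde}
 dx_B(t)=Ax_B(t)\,dt+N(x_B(t))K^{\frac12}\,dB(t),\quad x_B(0)=x_0,
\end{align}
and define
\begin{align*}
 Z(t):=\E[x_B(t)x_B(t)^\top],\qquad P_\tau:=\int_0^\tau Z(t)\,dt,\quad \tau>0.
\end{align*}
Besides basic It\^o calculus, we use two textbook facts. First, \eqref{sde} has a unique solution, and $\E\|x_B(t)\|_2^4$ is bounded on bounded intervals \cite[Sections 2.3 and 2.4]{Mao07}. Second, if $M$ is an integrable matrix-valued function on $[0,t]$, then $m(s)=x_0+\int_0^sM(v)m(v)\,dv$ has only one continuous solution on $[0,t]$, see \cite[Section I.5]{Hal80}.

\section{Identifying solution spaces based on a weighted mean}\label{sec_main}

We begin by expressing the solution of \eqref{ode} through that of \eqref{sde}. Times at which $x^\epsilon$ vanishes can be left aside, since every subspace contains the origin.

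\begin{lemma}\label{lem_mean}
Let $x^\epsilon$ satisfy \eqref{ode}, and write $u:=\dot W^\epsilon\in L_T^2$ and $a:=g(x^\epsilon)$. If $t\in[0,T]$ and $x^\epsilon(t)\neq0$, then $a$ is integrable on $[0,t]$ and
\begin{align}\label{mean}
 x^\epsilon(t)=\E[\rho(t)\,x_B(t)],
\end{align}
where
\begin{align*}
 \rho(s):=\exp\left\{\int_0^su(v)^\top dB(v)+\int_0^s\Big[a(v)-\tfrac12\|u(v)\|_2^2\Big]dv\right\},\quad s\in[0,t].
\end{align*}
\end{lemma}

\begin{proof}
The integrability of $a$ is clear for continuous $g$, and we check it for general $g$ at the end. We have $d\rho=\rho\,(a\,ds+u^\top dB)$ and $\rho(0)=1$. Since $N$ is linear, It\^o's product rule shows that $Y:=\rho\,x_B$ satisfies
\begin{align*}
 dY=\big[AY+aY+N(Y)K^{\frac12}u\big]\,ds+\big[N(Y)K^{\frac12}+Yu^\top\big]\,dB,\quad Y(0)=x_0.
\end{align*}
The fourth moments of $x_B$ and of the lognormal process $\rho$ are bounded on $[0,t]$, and hence so is $\E\|Y\|_2^2$. As $a$ and $u$ are deterministic, with $a$ integrable and $u$ square integrable, the It\^o integral has mean zero and Fubini's theorem applies to the drift. Therefore, $m:=\E[Y]$ solves
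\begin{align*}
 m(s)=x_0+\int_0^s\Big[Am(v)+a(v)m(v)+N(m(v))K^{\frac12}u(v)\Big]dv,\quad s\in[0,t].
\end{align*}
This equation is linear in $m$ and has integrable coefficients. By \eqref{ode} and $f(x^\epsilon)=ax^\epsilon$, it is also solved by $x^\epsilon$. Uniqueness gives \eqref{mean}.

It remains to check the integrability of $a$. Since $g\leq0$, there is a constant $c$ with $\frac{d}{ds}\|x^\epsilon\|_2^2\leq c(1+\|u\|_2)\|x^\epsilon\|_2^2$ almost everywhere. Thus, $\|x^\epsilon(s)\|_2^2\exp\{-c\int_0^s(1+\|u(v)\|_2)\,dv\}$ is nonincreasing in $s$. As $x^\epsilon(t)\neq0$, the path $x^\epsilon$ is bounded away from zero on $[0,t]$. Hence, $a=\langle x^\epsilon,f(x^\epsilon)\rangle_2/\|x^\epsilon\|_2^2$ is integrable there, because $f(x^\epsilon)$ is.
\end{proof}

The next lemma is only needed for the infinite horizon. It assumes decay for the given initial state $x_0$ alone.

\begin{lemma}\label{lem_limit}
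If $\E\|x_B(t)\|_2^2\to0$ as $t\to\infty$, then $P:=\lim_{\tau\to\infty}P_\tau$ exists.
\end{lemma}

\begin{proof}
Applying It\^o's product rule to $x_Bx_B^\top$ and taking expectations, we obtain $\dot Z=\mathcal L(Z)$ with the linear operator
\begin{align*}
 \mathcal L(X):=AX+XA^\top+\sum_{i,j=1}^dk_{ij}N_iXN_j^\top.
\end{align*}
Consider the subspace $\mathcal S:=\{X\in\R^{n\times n}: e^{t\mathcal L}X\to0\text{ as }t\to\infty\}$. By assumption, $e^{t\mathcal L}Z(s)=Z(t+s)\to0$, so $\mathcal S$ contains every $Z(s)$ and hence every $P_\tau$. The operator $\mathcal L$ commutes with $e^{t\mathcal L}$ and therefore maps $\mathcal S$ into itself. It is injective on $\mathcal S$, since $\mathcal L(X)=0$ implies $e^{t\mathcal L}X=X$. Thus, $\mathcal L|_{\mathcal S}$ is invertible. Integrating $\dot Z=\mathcal L(Z)$ over $[0,\tau]$ now yields
\begin{align*}
 P_\tau=(\mathcal L|_{\mathcal S})^{-1}\big(Z(\tau)-Z(0)\big),
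\end{align*}
which converges as $\tau\to\infty$.
\end{proof}

We can now prove the result of Redmann and Riedel.

\begin{theorem}[{\cite[Theorem 2.5]{RR23}}]\label{thm_main}
In the setting of Section \ref{sec_setting}, let $x$ solve \eqref{rde} on $[0,T]$. Then,
\begin{align*}
 x(t)\in\image[P_T]\quad\text{for all }t\in[0,T].
\end{align*}
If, in addition, $\E\|x_B(t)\|_2^2\to0$ as $t\to\infty$, then $P=\lim_{\tau\to\infty}P_\tau$ exists and $x(t)\in\image[P]$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
Let $\mathcal P=P_T$ or, under the additional assumption, $\mathcal P=P$, which exists by Lemma \ref{lem_limit}. For $z\in\kerne[\mathcal P]$, we have
\begin{align*}
 \int_0^T\E\big[\langle z,x_B(t)\rangle_2^2\big]\,dt\leq z^\top\mathcal Pz=0.
\end{align*}
So, for almost every $t\in[0,T]$, we have $\langle z,x_B(t)\rangle_2=0$ almost surely. For such $t$, either $x^\epsilon(t)=0$ or, by Lemma \ref{lem_mean},
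\begin{align*}
 \langle z,x^\epsilon(t)\rangle_2=\E\big[\rho(t)\langle z,x_B(t)\rangle_2\big]=0.
\end{align*}
By continuity, $\langle z,x^\epsilon(t)\rangle_2=0$ for all $t\in[0,T]$. Since $\mathcal P$ is symmetric, this means that $x^\epsilon(t)\in\kerne[\mathcal P]^\perp=\image[\mathcal P]$. Letting $\epsilon\to0$ proves both claims.
\end{proof}

The reduced system of \cite{RR23} is obtained as usual. Let the columns of $V\in\R^{n\times r}$ be an orthonormal basis of $\image[\mathcal P]$. The proof above shows that $x^\epsilon=VV^\top x^\epsilon$. Multiplying \eqref{ode} by $V^\top$, we see that $x_r^\epsilon:=V^\top x^\epsilon$ solves the $r$-dimensional equation
\begin{align*}
 dx_r^\epsilon=V^\top[AVx_r^\epsilon+f(Vx_r^\epsilon)]\,dt+V^\top N(Vx_r^\epsilon)K^{\frac12}\,dW^\epsilon,\quad x_r^\epsilon(0)=V^\top x_0,
\end{align*}
and its limit $x_r=V^\top x$ reproduces the full state through $x=Vx_r$.

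\section{Further consequences of the weighted mean}\label{sec_further}

The proof of Theorem \ref{thm_main} is complete and does not depend on this section. We first show that the shorter argument retains the quantitative estimate that \cite{RR23} obtains by combining its Lemmas 2.1, 2.2 and 2.4.

\begin{corollary}
Let $x^\epsilon$ satisfy \eqref{ode} with $\dot W^\epsilon\in L^2_T$. Then, for all $t\in[0,T]$,
\begin{align*}
 x^\epsilon(t)x^\epsilon(t)^\top\leq\exp\left\{\int_0^t\|\dot W^\epsilon(v)\|_2^2\,dv\right\}Z(t).
\end{align*}
\end{corollary}

\begin{proof}
We may assume that $x^\epsilon(t)\neq0$. For $z\in\R^n$, identity \eqref{mean} and the Cauchy--Schwarz inequality give $\langle z,x^\epsilon(t)\rangle_2^2\leq\E[\rho(t)^2]\,z^\top Z(t)z$. The claim follows from $\E[\rho(t)^2]=\exp\{\int_0^t[2a(v)+\|u(v)\|_2^2]\,dv\}$ and $a\leq0$.
\end{proof}

\begin{remark}
The proofs of Lemma \ref{lem_mean} and of the first claim of Theorem \ref{thm_main} do not use that the coefficients are constant. They apply unchanged if $A$ and the $N_i$ are bounded, measurable, deterministic functions of time and $x$ is a pointwise limit of solutions of \eqref{ode}. In that situation, $\image[P_T]$ need not be invariant under the coefficients, so our argument is not a reformulation of the invariance approach. For example, let $e_1,e_2,e_3$ be the standard basis of $\R^3$ and take
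\begin{align*}
 d=1,\quad K=1,\quad x_0=e_1,\quad A=e_2e_1^\top,\quad N_1(t)=e_3(e_2-te_1)^\top.
\end{align*}
Then $x_B(t)=e_1+te_2$, so that $\image[P_T]$ is spanned by $e_1$ and $e_2$, whereas $N_1(t)e_2=e_3$ for all $t$.
\end{remark}

\end{document}
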